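# OPTIMALITY AND FAST ESTIMATION OF GENERALIZED CROSS-VALIDATION FOR ARBITRARILY CORRELATED GAUSSIAN DESIGNS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider ridge regression with $n$ independent Gaussian observations and Gaussian errors of variance $\sigma^2$. The number of covariates, their covariance matrix and the regression coefficients are arbitrary. We prove that the global minimizer of the generalized cross-validation (GCV) function is asymptotically optimal for the out-of-sample excess loss whenever the best attainable loss $L_*$ satisfies $\sigma^2/n\ll L_*\ll n\sigma^2$. No tuning rule has this property on a range that includes either end. The accuracy of GCV is controlled by an index of proximity computed from the eigenvalues of the design. We also construct an estimate of the GCV function from two Lanczos runs of $K$ steps. In the same range of losses, its minimizer competes with every ridge fit having at most $K/2-\mathcal O(\log n)$ degrees of freedom.

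**Key words.** Penalized least squares, Tuning parameter, Generalized cross-validation, Index of proximity, Oracle inequality, Lanczos method.

**AMS subject classifications.** 15A18, 60B20, 62J07, 65F22.

## 1. Introduction.

Consider the linear regression model

$$y=X\beta+\epsilon,\qquad X=Z\Sigma^{1/2}\in\mathbb R^{n\times d},\qquad \epsilon\sim\mathcal N(0,\sigma^2I_n),\tag{1.1}$$

where $\sigma>0$ and the entries of $Z$ are independent standard normal variables, independent of $\epsilon$. The vector $\beta$ and the positive semidefinite matrix $\Sigma$ are arbitrary. Strongly correlated covariates make least squares unstable, and one uses instead the ridge estimator

$$\hat\beta_\lambda=\arg\min_b\{\|y-Xb\|^2+\lambda\|b\|^2\}.\tag{1.2}$$

Its mean squared error in predicting a new observation is $\sigma^2+L(\lambda)$, where

$$L(\lambda)=\|\Sigma^{1/2}(\hat\beta_\lambda-\beta)\|^2,\qquad L_*=\min_{0\le\lambda\le\infty}L(\lambda).\tag{1.3}$$

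The parameter $\lambda$ is usually selected by minimizing the GCV function [8]. Since its exact evaluation has cubic cost, Koukouvinos, Jbilou, Mitrouli and Turek [14], following [18], proposed a cheap estimate for Gaussian covariates with a common correlation $r\approx1$. They supported it by probability bounds on an index of proximity. Two questions lie behind that work. Does GCV select a good parameter when the correlations are arbitrarily strong? If it does, can a few matrix-vector products do equally well?

The known answers to the first question restrict the spectrum or the dimension. Li [16] proved asymptotic optimality for the in-sample loss of a fixed design under a condition on its eigenvalues, and Girard [7] extended this to randomized GCV. For random designs, uniform consistency is known when $d$ is proportional to $n$ and $\|\Sigma\|$ is bounded [10, 11, 19], with recent refinements in [20, 21]. Bellec's risk estimates [2] allow any invertible $\Sigma$ with $d/n$ bounded. For ridge regression they need $d/n$ to stay below one or the penalty to be strongly convex relative to $\Sigma$. Misiakiewicz and Saeed [17], building on [4], obtained dimension-free bounds for GCV that depend on negative powers of a tail sum of the eigenvalues of $\Sigma$. The errors in [2, 17] are measured against $\sigma^2+L$, so they do not resolve excess losses below $\sigma^2/\sqrt n$. Leeb [15] obtained covariance-free bounds for selection among least squares submodels. Several of these works cover non-Gaussian designs, which we do not.

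For the model (1.1), we remove all conditions on $d$, on $\Sigma$ and on the search interval. For every $\eta>0$ there is a number $D$, depending only on $\eta$, such that for $n\ge D$ the GCV minimizer $\hat\lambda$ satisfies, with probability at least $1-\eta$,

$$L_*\le \frac{n\sigma^2}{D}\quad\Longrightarrow\quad L(\hat\lambda)\le(1+\eta)L_*+\frac{D\sigma^2}{n}\tag{1.4}$$

(Theorem 4.6). Hence $L(\hat\lambda)/L_*\to1$ in probability whenever

$$nL_*/\sigma^2\to\infty\qquad\text{and}\qquad L_*/(n\sigma^2)\to0\qquad\text{in probability.}\tag{1.5}$$

Neither condition can be weakened to a fixed bound, for GCV or for any other rule (Theorem 6.1).

For the second question, we give an estimate that uses $2K$ products with $XX^T$. It satisfies (1.4) with $L_*$ replaced by the best loss among the fits with at most $(K-\log n-4)/2$ degrees of freedom (Theorem 5.2). For the covariance matrices of [14], with $n\ge2d$, comparable variances and a polynomially bounded signal-to-noise ratio, $K=\mathcal O(\log n)$ gives (1.4) itself, uniformly in $r\in[0,1)$ (Theorem 5.3).

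The proofs use no limiting spectral law. Golub, Heath and Wahba [8] derived GCV as leave-one-out validation in rotated coordinates. We develop their idea using the rotation invariance of (1.1), and show that GCV agrees with validation on a small block of held-out rows, simultaneously for all $\lambda$ at which an index of proximity is $o(n)$.

Section 2 contains the hold-out identities, and Section 3 introduces the index. Optimality is proved in Section 4. The fast estimate is constructed in Section 5. Section 6 shows that the range (1.5) is sharp, and Section 7 draws conclusions.

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm and $\operatorname{Tr}$ for the trace. The positive constants $c,C$, and those in $\mathcal O(\cdot)$ within proofs, are absolute. The constants $c_\eta,C_\eta$ depend only on $\eta$. All of them may change from line to line.

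## 2. The GCV function and hold-out validation.

Let $G=XX^T$ have eigenvalues $g_1\le\dots\le g_n$. For $\lambda>0$ put $B=G+\lambda I_n$, $Q=B^{-1}$ and $\tau=\operatorname{Tr}Q$. Then $\hat\beta_\lambda=X^TQy$. The influence matrix is $A_\lambda=GQ$, and $\operatorname{Tr}A_\lambda$ is the number of degrees of freedom. The GCV function is

$$V(\lambda)=\frac{\|(I_n-A_\lambda)y\|^2}{(\operatorname{Tr}(I_n-A_\lambda))^2}=\frac{\|Qy\|^2}{\tau^2}.\tag{2.6}$$

We often omit the argument $\lambda$, and we set

$$T=\frac n\tau Q,\qquad \Delta=T-I_n,\qquad h=Ty-\epsilon,\qquad w=\Sigma^{1/2}(\beta-\hat\beta_\lambda).\tag{2.7}$$

Thus $\operatorname{Tr}\Delta=0$, $V=\|Ty\|^2/n^2$ and $L=\|w\|^2$. Given $u\sim\mathcal N(0,I_n)$, independent of the data, the randomized GCV function [7] is

$$V_u(\lambda)=\frac{\|Qy\|^2}{(n\,u^TQu/\|u\|^2)^2}=\frac{V}{(1+\zeta)^2},\qquad \zeta=\frac{u^T\Delta u}{\|u\|^2}.\tag{2.8}$$

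Both $T$ and $\hat\beta_\lambda$ have limits at $0$ and $\infty$. So, almost surely, $V$, $V_u$ and $L$ are continuous on $[0,\infty]$.

Now hold out the first $k$ observations. The subscript $H$ selects the first $k$ rows, $R$ selects the retained rows, and $HH$ selects the leading $k\times k$ block. A prime marks a quantity computed from the retained rows, such as $Q'=(X_RX_R^T+\lambda I)^{-1}$ or $V'=\|Q'y_R\|^2/\tau'^2$. Define

$$e=y_H-X_H\hat\beta'_\lambda=\epsilon_H+Z_Hw',\qquad \Omega=\Sigma^{1/2}(I_d-X_R^TQ'X_R)\Sigma^{1/2}\succeq0 .$$

**Proposition 2.1.** *For $\lambda>0$ we have*

$$T_{HH}\,e=(Ty)_H,\tag{2.9}$$

$$Q-(0\oplus Q')=\frac\tau n\,T_H^TT_{HH}^{-1}T_H,\tag{2.10}$$

$$\lambda I_k+Z_H\Omega Z_H^T=Q_{HH}^{-1}=\frac n\tau T_{HH}^{-1},\tag{2.11}$$

$$w'-w=\Omega Z_H^TQ_{HH}\,e.\tag{2.12}$$

*Proof.* Let $E^T=[\,I_k,\ -X_HX_R^TQ'\,]$. The block inversion formula gives (2.11) and $Q=(0\oplus Q')+EQ_{HH}E^T$. Hence $Q_H=Q_{HH}E^T$, which proves (2.10). Since $E^Ty=e$, it also proves (2.9). Finally, $\hat\beta_\lambda-\hat\beta'_\lambda=X^TEQ_{HH}e$ and $\Sigma^{1/2}X^TE=\Omega Z_H^T$. $\square$

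## 3. The index of proximity.

The index of proximity in [14] is the ratio $c_0c_2/c_1^2$ of the moments $c_j=y^TB^jy$. We form the same ratio from the traces of the powers of $B^{-1}$.

**Definition 3.1.** The *spectral index of proximity* $\varrho$ and the associated dimension $m$ are

$$\varrho(\lambda)=\frac{\operatorname{Tr}(I_n)\operatorname{Tr}(B^{-2})}{(\operatorname{Tr}B^{-1})^2},\qquad m(\lambda)=\frac n{\varrho(\lambda)}.\tag{3.13}$$

Both lie in $[1,n]$. They satisfy $\|T\|_F^2=n^2/m$ and $\|\Delta\|_F^2=n(\varrho-1)$.

Let $J(\lambda)$ be the number of eigenvalues $g_i\le\lambda$. We say that a family of vectors or matrices, indexed by an interval, has *length at most $\ell$* if its members are scalar multiples of the points of a $C^1$ curve of length at most $\ell$ on the Frobenius unit sphere.

**Proposition 3.2.**

(a) *If $\lambda<\mu$, then $\|\Delta(\lambda)-\Delta(\mu)\|_F^2\le\|\Delta(\lambda)\|_F^2-\|\Delta(\mu)\|_F^2$. In particular, $m$ is nondecreasing.*

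(b) *$J(\lambda)\le2m(\lambda)$.*

(c) *Let $\ell\ge1$. On the interval $\{\lambda>0:J(\lambda)\le\ell\}$, the families $T$ and $Ty$ have length at most $3\ell$.*

(d) *On $(0,\infty)$, the families $\Delta$, $h$, $w'$ and $\Omega$ have length at most $\pi n$.*

*Proof.* (a) Let $t_i$ and $s_i$ be the eigenvalues of $T(\lambda)$ and $T(\mu)$ corresponding to $g_i$. Both $s_i$ and $t_i/s_i$ are nonincreasing in $i$. Chebyshev's sum inequality with the weights $s_i/n$ gives $\sum t_is_i\ge\sum s_i^2$. Hence $\sum(t_i-s_i)^2\le\sum t_i^2-\sum s_i^2$, which is the assertion.

(b) We have $J\le2\lambda\tau$. Moreover, $\lambda\operatorname{Tr}Q^2\le\tau$ gives $\lambda\tau\le m$.

(c) Fix $\lambda_0$ with $J(\lambda_0)\le\ell$ and a vector $v\ne0$. Write the curve $Qv/\|Qv\|$, $0<\lambda\le\lambda_0$, in an eigenbasis of $G$, and discard the coordinates with $v_i=0$. First keep only the coordinates with $g_i>\lambda_0$. If there are any, the corresponding normalized curve has speed at most $1/\lambda_0$, and so has length at most $1$.

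Now restore the other coordinates one at a time, in decreasing order of $g_i$. Each step replaces the current curve $\gamma$ by $(\pm\cos\varphi,\gamma\sin\varphi)$. The angle $\varphi\in[0,\pi/2]$ is monotone in $\lambda$, because $(g_j+\lambda)/(g_i+\lambda)$ is nondecreasing for $g_j\le g_i$. Each step thus adds at most $\pi/2$, and the total length is at most $1+\pi\ell/2\le3\ell$. Take $v=y$ for $Ty$, and take all $v_i=1$ for $T$.

(d) By the adjugate formula, each family is a scalar multiple of a vector or matrix polynomial of degree at most $n$. Divide out its real zeros. Almost every hyperplane through the origin meets the normalized curve at most $n$ times. By Crofton's formula [6], the length is $\pi$ times the mean number of intersections. $\square$

We use two standard facts about Gaussian variables. A polynomial $F$ of degree at most four in a Gaussian vector satisfies $\|F\|_{L^p}\le p^2\|F\|_{L^2}$ for $p\ge2$ [12, Chapter 5]. The singular values of a $k\times N$ standard Gaussian matrix, $k\le N$, lie within $\sqrt k+t$ of $\sqrt N$ with probability at least $1-2e^{-t^2/2}$ [5].

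**Lemma 3.3.** *Let $\Gamma$ be a $k\times N$ standard Gaussian matrix, $k\ge2$. Let $Y(\lambda)$ be a deterministic family with $N$ rows and length at most $\ell$, where $\ell\ge1$. With probability at least $1-C\ell e^{-ck^{1/8}}$, the following hold for all $\lambda$.*

(a) *$\big|\|\Gamma Y\|_F^2-k\|Y\|_F^2\big|\le k^{3/4}\|Y\|_F^2$.*

(b) *If the family is symmetric, every entry of $\Gamma Y\Gamma^T-(\operatorname{Tr}Y)I_k$ has modulus at most $k^{1/4}\|Y\|_F$.*

(c) *If the family is symmetric, some off-diagonal entry of $\Gamma Y\Gamma^T$ has modulus at least $\|Y\|_F/2$.*

*Proof.* By homogeneity we may assume that $Y$ is a curve on the unit sphere. Let $\Phi$ be a random linear or quadratic form in $Y$ whose values are polynomials of degree at most four in $\Gamma$. Suppose that $\|\Phi(Y)\|_{L^2}\le s$ on the unit sphere, and put $F(\lambda)=\Phi(Y(\lambda))$. By linearity or polarization, the derivative satisfies $\|\dot F\|_{L^2}\le2s\|\dot Y\|_F$. For a fixed $\lambda_0$,

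$$\sup|F|^p\le|F(\lambda_0)|^p+p\int|F|^{p-1}|\dot F|\,d\lambda .$$

Hölder's inequality gives $\mathbb E\sup|F|^p\le(1+2p\ell)(p^2s)^p$. Markov's inequality with $p=\sqrt{x/e}$ then yields

$$\mathbb P(\sup|F|>xs)\le C\ell e^{-c\sqrt x},$$

the bound being trivial when $p<2$.

For (a), take $\Phi=\|\Gamma Y\|_F^2-k\|Y\|_F^2$ and $s=\sqrt{2k}$. For (b), take each entry in turn, with $s=\sqrt2$, and use a union bound. For (c), let $\Phi+\|Y\|_F^2$ be the average of $(\Gamma Y\Gamma^T)_{2i-1,2i}^2$ over $i\le k/2$. These terms are independent with mean $\|Y\|_F^2$, so we may take $s=C/\sqrt k$. The bound $|\Phi|\le3/4$ implies (c). $\square$

The next proposition shows that the held-out rows are representative of the whole sample.

**Proposition 3.4.** *Let $k$ exceed a suitable absolute constant, and let $n\ge k^2$ and $\ell\ge1$.*

(a) *With probability at least $1-C\ell e^{-ck^{1/8}}$, for all $\lambda>0$ with $J(\lambda)\le\ell$,*

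$$\|(Ty)_H\|^2=(1+\mathcal O(k^{-1/4}))\,knV,\qquad \|T_H\|_F^2\le\frac{2kn}m,\qquad\|\Delta_{HH}\|\le\frac{k^2}{\sqrt m}.\tag{3.14}$$

(b) *With probability at least $1-Cne^{-ck^{1/8}}$, for all $\lambda>0$,*

$$\|h_H\|^2=(1+\mathcal O(k^{-1/4}))\frac kn\|h\|^2,\qquad\|\Delta_{HH}\|\le\frac{k^2\|\Delta\|_F}n.\tag{3.15}$$

*Proof.* Let $O$ be an independent Haar orthogonal matrix. Replacing $(Z,\epsilon)$ by $(OZ,O\epsilon)$ preserves the law of the sample and the values of $J$, $m$ and $V$. It replaces $T$, $Ty$, $h$ by $OTO^T$, $OTy$, $Oh$. Condition on $(Z,\epsilon)$. The first $k$ rows of $O$ have the law of $U=(\Gamma\Gamma^T)^{-1/2}\Gamma$, where $\Gamma$ is a $k\times n$ standard Gaussian matrix.

With probability at least $1-2e^{-k/2}$ we have $\|\Gamma\Gamma^T/n-I_k\|\le C\sqrt{k/n}\le Ck^{-1/2}$. On this event, Lemma 3.3(a) gives

$$\|UY\|_F^2=(1+\mathcal O(k^{-1/4}))\frac kn\|Y\|_F^2 .$$

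For symmetric $Y$, Lemma 3.3(b) and $|\operatorname{Tr}Y|\le\sqrt n\|Y\|_F$ give

$$\Big\|UYU^T-\frac{\operatorname{Tr}Y}nI_k\Big\|\le\frac2n\Big\|\Gamma Y\Gamma^T-\frac{\operatorname{Tr}Y}n\Gamma\Gamma^T\Big\|\le\frac2n(k^{5/4}+C\sqrt k)\|Y\|_F\le\frac{k^2\|Y\|_F}n .$$

By Proposition 3.2(c) and (d), these bounds apply to $Ty$ and $T$, which gives (a), and to $h$ and $\Delta$, which gives (b). $\square$

The last tool is a form of the maximal inequality for ordered processes, due to Kneip [13] and Cao and Golubev [3].

**Lemma 3.5.** *Let $F(\lambda)$, $0\le\lambda\le\infty$, be a continuous process whose values are polynomials of degree at most two in a Gaussian vector. Let $v\ge0$ be continuous and monotone. Suppose that $\mathbb EF(\lambda)^2\le2v(\lambda)$ and $\mathbb E(F(\lambda)-F(\mu))^2\le2|v(\lambda)-v(\mu)|$. Then, for every $s>0$,*

$$\mathbb E\sup_{v\le s}|F|\le C\sqrt s,\qquad \mathbb E\sup\frac{|F|}{(1+v)^{3/4}}\le C.$$

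*Proof.* Parametrize $F$ by $v$, and divide the part of the range below $s$ into $2^j$ equal intervals. Each increment has $L^4$ norm at most $C(s2^{-j})^{1/2}$, so the largest one has expectation at most $C\sqrt s\,2^{-j/4}$. Summing over $j$ proves the first bound. The second follows by applying the first with $s=1,2,4,\dots$ and summing again. $\square$

## 4. Linear regression model with arbitrarily correlated covariates.

All results of this section hold in the model (1.1), for every $d$, $\Sigma$, $\beta$ and $\sigma>0$. The first one shows that GCV is accurate as soon as the observable index $\varrho$ is small compared with $n$.

**Theorem 4.1.** *Let $m_0\ge1$. With probability at least $1-C\exp(-cm_0^{1/56})$, every $\lambda\in[0,\infty]$ with $\varrho(\lambda)\le n/m_0$ satisfies*

$$\left|\frac{nV(\lambda)}{\sigma^2+L(\lambda)}-1\right|\le C\left(\frac{\varrho(\lambda)}n\right)^{1/28}.\tag{4.16}$$

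*Proof.* We may assume that $m_0$ is large. Fix a finite set $\mathcal F\subset(0,\infty)$ and a level $\nu\in[m_0/2,n]$. Put $k=\lfloor\nu^{1/7}\rfloor$ and $\alpha=k^2/\sqrt\nu\le k^{-3/2}$. We first treat the $\lambda\in\mathcal F$ with $\nu\le m(\lambda)\le2\nu$.

*Step 1: the held-out error is close to GCV.* Work on the event of Proposition 3.4(a) with $\ell=5\nu$. Let $\lambda$ belong to

$$\mathcal R=\{\lambda>0:\ m(\lambda)\ge\nu,\ J(\lambda)\le5\nu\}.$$

Then $\|T_{HH}-I_k\|\le\alpha$, so (2.9) gives $\|e\|^2=(1+\mathcal O(k^{-1/4}))knV$. Taking the trace of (2.10), and applying (2.10) to $y$, we get

$$0\le\tau-\tau'\le\frac{4k}\nu\tau,\qquad\|Qy-(0\oplus Q')y\|=\frac\tau n\|T_H^Te\|\le\frac{2k}{\sqrt\nu}\|Qy\| .$$

Hence $V'=(1+\mathcal O(k^{-1/4}))V$. Together with (2.11), this gives an absolute constant $C_0$ such that, on $\mathcal R$,

$$\left|\frac{\|e\|^2}{knV'}-1\right|\le C_0k^{-1/4},\qquad\max_{i\ne j}|(Z_H\Omega Z_H^T)_{ij}|\le\frac{2\alpha n}{\tau'}.\tag{4.17}$$

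*Step 2: GCV is close to the loss of the retained sample.* Call $\lambda\in\mathcal F$ *exceptional* if $J'(\lambda)\le4\nu$ and at least one of the inequalities

$$\left|\frac{nV'}{\sigma^2+L'}-1\right|\le2(C_0+1)k^{-1/4},\qquad\|\Omega\|_F\le\frac{4\alpha n}{\tau'}\tag{4.18}$$

fails. If there are exceptional values, let $\Lambda$ be the largest. It depends only on the retained rows. Conditionally on them, $Z_H$ is standard Gaussian and $e(\Lambda)\sim\mathcal N(0,(\sigma^2+L'(\Lambda))I_k)$. Apply Lemma 3.3 to constant families. Outside an event of probability $Ce^{-ck^{1/8}}$, we have at $\Lambda$

$$\left|\frac{\|e\|^2}{k(\sigma^2+L')}-1\right|\le k^{-1/4},\qquad\max_{i\ne j}|(Z_H\Omega Z_H^T)_{ij}|\ge\frac12\|\Omega\|_F .$$

These inequalities and (4.17) would imply (4.18). Therefore $\Lambda\notin\mathcal R$.

By Cauchy interlacing, $J'\le J\le J'+k$. Thus $J(\Lambda)\le5\nu$, and so $m(\Lambda)<\nu$. Since $m$ is nondecreasing, *every* exceptional value has $m<\nu$. Now let $\lambda\in\mathcal F$ satisfy $\nu\le m(\lambda)\le2\nu$. It is not exceptional, and $J'\le J\le4\nu$ by Proposition 3.2(b). So it lies in $\mathcal R$ and satisfies (4.18).

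*Step 3: the held-out rows have little effect on the loss.* For such $\lambda$, use (2.12), $\Omega^2\preceq\|\Omega\|\Omega$ and $Z_H\Omega Z_H^T\preceq Q_{HH}^{-1}$ to obtain

$$\|w-w'\|^2\le\|\Omega\|\,e^TQ_{HH}e\le\frac{4\alpha n}{\tau'}\cdot\frac{2\tau}n\|e\|^2\le Ck^{-1/2}(\sigma^2+L').$$

Consequently $\sigma^2+L$, $\sigma^2+L'$, $nV'$ and $nV$ agree up to factors $1+\mathcal O(k^{-1/4})$. This proves (4.16) at the level $\nu$, with failure probability at most $C\exp(-c\nu^{1/56})$.

Sum over the levels $\nu=2^jm_0/2$, $j\ge0$. The bound does not depend on $\mathcal F$, so we can let $\mathcal F$ increase to the positive rationals. Continuity completes the proof. $\square$

Theorem 4.1 does not resolve losses much smaller than $\sigma^2$. The next two propositions serve that purpose.

**Proposition 4.2.** *With probability at least $1-C\exp(-cn^{1/112})$, every $\lambda$ with $m(\lambda)>\sqrt n$ satisfies*

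$$\big|nL-\|h\|^2\big|\le Cn^{-1/56}\big(\|h\|^2+\sigma^2\|\Delta\|_F^2\big).$$

*Proof.* We may assume that $n$ is large and, by continuity, that $0<\lambda<\infty$. Put $k=\lfloor n^{1/14}\rfloor$ and $\delta=\|\Delta\|_F/n\le m^{-1/2}\le k^{-7/2}$. Conditionally on the retained rows, apply Lemma 3.3 with $\Gamma=Z_H$ to the families $w'$ and $\Omega$. With the stated probability, its conclusions hold together with (3.15) and $\|\epsilon_H\|^2\le2k\sigma^2$.

Identity (2.9) can be written as $T_{HH}Z_Hw'=h_H-\Delta_{HH}\epsilon_H$. Since $\|\Delta_{HH}\|\le k^2\delta\le k^{-3/2}$, it gives

$$\|w'\|=(1+\mathcal O(k^{-1/4}))\frac{\|h\|}{\sqrt n}+\mathcal O(k^2\delta\sigma).$$

By (2.11) and Lemma 3.3(c), $\|\Omega\|_F\le4k^2\delta n/\tau$. Hence (2.12) yields

$$\|w-w'\|\le\|Z_H\Omega\|_F\,\|Q_{HH}\|\,\|e\|\le16k^3\delta\,(\sigma+\|w'\|).$$

Since $k^3\delta\le k^{-1/2}$ and $k^3/\sqrt n\le k^{-4}$, we conclude that

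$$\big|\sqrt n\|w\|-\|h\|\big|\le Ck^{-1/4}(\|h\|+\sigma\|\Delta\|_F).$$

Multiplying by $\sqrt n\|w\|+\|h\|$ gives the assertion. $\square$

**Proposition 4.3.** *Let $\sigma=1$ and $\eta\in(0,1)$. With probability at least $1-\eta$, for all $\lambda$,*

$$\|\Delta\|_F^2\le C_\eta(1+\|h\|^2),\qquad|\epsilon^Th|\le C_\eta(1+\|h\|^2)^{3/4}.$$

*Proof.* Condition on $X$ and work in an eigenbasis of $G$. Put $f=X\beta$, so that $h=Tf+\Delta\epsilon$. Let $t_1\ge\dots\ge t_n$ be the eigenvalues of $T$, and note that $t_1\ge1$. We use a bounded number of events, whose total failure probability is made smaller than $\eta$ by the choice of constants.

The entries $(g_1+\lambda)/(g_i+\lambda)$ of $T/t_1$ are nondecreasing in $\lambda$. For $j=1,2$, the vector $a=(T/t_1)^jf$ therefore satisfies

$$\|a(\lambda)-a(\mu)\|^2\le\big|\|a(\lambda)\|^2-\|a(\mu)\|^2\big|,\qquad\|a\|\le\|Tf\|/t_1 .$$

So Lemma 3.5 applies to $\epsilon^Ta$. By Proposition 3.2(a), it also applies to $\epsilon^T\Delta\epsilon$. We obtain, for all $\lambda$,

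$$|\epsilon^TT^jf|\le C_\eta t_1^{\,j-3/2}(t_1^2+\|Tf\|^2)^{3/4},\qquad|\epsilon^T\Delta\epsilon|\le C_\eta(1+\|\Delta\|_F^2)^{3/4}.\tag{4.19}$$

By Young's inequality, $|\epsilon^TT^jf|\le\|Tf\|^2/8+C_\eta t_1^2$ for $j=1,2$.

The running averages of an infinite sequence of independent $\chi^2_1$ variables have an almost surely positive infimum. We may thus assume that, for every $j$, the sums of the first $j$ and of the last $j$ numbers $\epsilon_i^2$ are at least $c_\eta j$. The sequence $(t_i-1)_+^2$ is nonincreasing and $(1-t_i)_+^2$ is nondecreasing. Summation by parts then gives $\|\Delta\epsilon\|^2\ge c_\eta\|\Delta\|_F^2$. Hence

$$\|h\|^2=\|Tf\|^2+2\epsilon^T(T^2-T)f+\|\Delta\epsilon\|^2\ge\tfrac12\|Tf\|^2+c_\eta\|\Delta\|_F^2-C_\eta t_1^2 .$$

The first coordinate of $h$ is $t_1y_1-\epsilon_1$, where $y_1$ is normal with variance one and does not depend on $\lambda$. We may assume that $|y_1|\ge c_\eta$ and $|\epsilon_1|\le C_\eta$, so that $t_1\le C_\eta(1+\|h\|)$. Altogether,

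$$t_1^2+\|Tf\|^2+\|\Delta\|_F^2\le C_\eta(1+\|h\|^2).$$

This contains the first assertion. The second follows from (4.19), since $\epsilon^Th=\epsilon^TTf+\epsilon^T\Delta\epsilon$. $\square$

When $\varrho$ is of order $n$, GCV need not be accurate. We show that both the criterion and the loss are then large.

**Proposition 4.4.** *For $m_0\ge1$ and $\eta\in(0,1)$ there are $a>0$ and $n_0$, depending only on $m_0$ and $\eta$, with the following property. If $n\ge n_0$, then with probability at least $1-\eta$, every $\lambda$ with $m(\lambda)<m_0$ satisfies $\min\{nV,L\}\ge an\sigma^2$.*

*Proof.* From $n^2/m=\sum t_i^2\le nt_1$ we get $t_1\ge n/m$. Let $v_1$ be a unit eigenvector of $G$ for $g_1$. Given $X$, the variable $v_1^Ty$ is normal with variance $\sigma^2$. So, with probability at least $1-\eta/4$,

$$V\ge\frac{(v_1^Ty)^2}{m^2}\ge\frac{\eta^2\sigma^2}{16m^2}\qquad\text{for all }\lambda.\tag{4.20}$$

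To bound $L$, place $k$ new independent observations on top of the sample, and mark the quantities of the enlarged sample by bars. The original sample is now the retained part. By (2.10), the matrix $\bar Q-(0\oplus Q)$ has rank at most $k$ and lies between $0$ and $\bar Q$. Thus $\|Q\|_F\le\|\bar Q\|_F$ and $\bar\tau\le\tau+\sqrt k\|\bar Q\|_F$. If $m<m_0$, it follows that $\sqrt{\bar m}\le\sqrt{m_0}+\sqrt k$. Also $\bar J\le J+k\le2m_0+k$.

Choose $k=k(m_0,\eta)$ so large that Proposition 3.4(a) with $\ell=2m_0+k$ fails with probability at most $\eta/4$, and that $\mathbb P(\chi_k^2>2k)\le\eta/4$. On the event of that proposition, $\|\bar T_{HH}\|\le2k^2$. Using (2.9), (3.14) and (4.20) for the enlarged sample, we find

$$\|e\|^2\ge\frac{\|(\bar T\bar y)_H\|^2}{4k^4}\ge\frac{n\bar V}{8k^3}\ge a_1n\sigma^2\qquad\text{whenever }m<m_0,$$

where $a_1>0$ depends only on $m_0$ and $\eta$.

Let $\mathcal F\subset(0,\infty)$ be finite, and let $\Lambda$ minimize $L$ over the $\lambda\in\mathcal F$ with $m<m_0$. It is independent of the new observations. So $\|e(\Lambda)\|^2\le2k(\sigma^2+L(\Lambda))$ outside an event of probability $\eta/4$. For large $n$ this gives $L(\Lambda)\ge a_1n\sigma^2/(4k)$. Let $\mathcal F$ increase to the positive rationals and use continuity. $\square$

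We can now describe the GCV function on the whole half-line.

**Theorem 4.5.** *For every $\eta\in(0,1)$ there are positive numbers $m_0$, $a$ and $D$, depending only on $\eta$, with the following property. If $n\ge D$, then with probability at least $1-\eta$, for $W\in\{V,V_u\}$ and all $\lambda\in[0,\infty]$,*

$$\Big|nW-\frac{\|\epsilon\|^2}n-L\Big|\le\eta L+\frac{D\sigma^2}n\qquad\text{if }\varrho\le n/m_0,\tag{4.21}$$

$$\min\{nW,L\}\ge an\sigma^2\qquad\text{if }\varrho>n/m_0.\tag{4.22}$$

*Proof.* By scaling, let $\sigma=1$. We choose $m_0$ first, then $a$, then $D$. We intersect the events of Theorem 4.1 and Propositions 4.2–4.4, the event $\{\|\epsilon\|^2\le2n,\ \|u\|^2\ge n/2\}$, and three events for $u$ given below. Each is arranged to fail with probability at most $\eta/10$. The constants $C_\eta$ do not depend on $m_0$. For large $m_0$, Theorem 4.1 gives $nV\le2(1+L)$ whenever $m\ge m_0$.

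Suppose that $m>\sqrt n$. Propositions 4.2 and 4.3 give $|nL-\|h\|^2|\le C_\eta n^{-1/56}(1+\|h\|^2)$. For large $n$ we therefore have $1+\|h\|^2\le2(1+nL)$, and

$$\|\Delta\|_F^2\le C_\eta(1+nL).\tag{4.23}$$

Since $n^2V-\|\epsilon\|^2=\|h\|^2+2\epsilon^Th$, we also obtain

$$\big|n^2V-\|\epsilon\|^2-nL\big|\le C_\eta n^{-1/56}(1+nL)+C_\eta(1+nL)^{3/4}\le\frac\eta2nL+C_\eta .$$

Suppose next that $m_0\le m\le\sqrt n$. As $\|h\|^2\le2n^2V+4n$, Proposition 4.3 gives

$$n(\sqrt n-1)\le\|\Delta\|_F^2\le C_\eta n(1+L).$$

For large $n$ this forces $L\ge8/\eta$, and (4.23) holds again. By Theorem 4.1, for large $m_0$,

$$\big|nV-\|\epsilon\|^2/n-L\big|\le Cm_0^{-1/28}(1+L)+1\le\eta L/2 .$$

This proves (4.21) for $V$, with $\eta/2$ in place of $\eta$. Proposition 4.4 gives (4.22) for $V$.

For $V_u$, apply Lemma 3.5 to $u^T\Delta u$, conditionally on the data. Use its first bound with $s=n^2$ and with $s=n^2/m_0$, and its second bound together with (4.23). We get $|\zeta|\le C_\eta$ for all $\lambda$, and

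$$|\zeta|\le C_\eta\min\Big\{m_0^{-1/2},\ \frac{(1+nL)^{3/4}}n\Big\}\qquad\text{if }m\ge m_0 .$$

By (2.8), the first estimate transfers (4.22) to $V_u$, with a smaller $a$. For large $m_0$, the second gives

$$|nV_u-nV|\le C|\zeta|(1+L)\le C_\eta\frac{(1+nL)^{3/4}}n+\frac{C_\eta L}{\sqrt{m_0}}\le\frac\eta2L+\frac{C_\eta}n ,$$

which transfers (4.21). $\square$

**Theorem 4.6 (Oracle inequality).** *For every $\eta\in(0,1)$ there is a number $D$, depending only on $\eta$, such that the following holds in every model (1.1) with $n\ge D$. With probability at least $1-\eta$, for $W\in\{V,V_u\}$ and all $\lambda,\lambda_0\in[0,\infty]$ satisfying*

$$W(\lambda)\le(1+8/n)\,W(\lambda_0)\qquad\text{and}\qquad L(\lambda_0)\le n\sigma^2/D,$$

*we have*

$$L(\lambda)\le(1+\eta)L(\lambda_0)+\frac{D\sigma^2}n.\tag{4.24}$$

*Proof.* Let $\sigma=1$. Apply Theorem 4.5 with $\eta_1=\eta/10$, and call its constants $m_0,a,D_1$. Take $D>\max\{D_1,10/a,8\}$ large, and assume also that $\|\epsilon\|^2\le2n$.

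Since $L(\lambda_0)<an$, inequality (4.21) holds at $\lambda_0$. Thus $nW(\lambda_0)\le3+2L(\lambda_0)\le5n/D$. Then $nW(\lambda)\le10n/D<an$, so (4.21) holds at $\lambda$ too. Comparing the two values gives

$$(1-\eta_1)L(\lambda)\le(1+\eta_1)L(\lambda_0)+\frac{2D_1}n+\frac8n\big(3+2L(\lambda_0)\big).$$

For large $D$, this implies (4.24). $\square$

Taking for $\lambda_0$ a minimizer of $L$ proves (1.4) and the following corollary.

**Corollary 4.7.** *Consider any sequence of models (1.1) with $n\to\infty$ that satisfies (1.5). If $\hat\lambda$ minimizes $V$ or $V_u$ over $[0,\infty]$, then $L(\hat\lambda)/L_*\to1$ in probability.*

Since $L_*\le L(\infty)=\beta^T\Sigma\beta$, the second condition in (1.5) holds whenever the signal-to-noise ratio $\beta^T\Sigma\beta/\sigma^2$ is $o(n)$.

**Remark 4.8.** An unpenalized intercept can be included. Multiply the data by an $(n-1)\times n$ matrix whose rows are orthonormal and orthogonal to $\mathbf 1_n$. This gives (1.1) with $n-1$ rows, and it changes neither the fitted slopes nor $V$. The sample means are independent of the transformed data. So, at any $\lambda$ selected from those data, estimating the intercept adds to the loss a term with conditional law $(\sigma^2+L(\lambda))\chi_1^2/n$. Thus (1.4) persists with a larger $D$.

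## 5. An estimate for the GCV function.

An estimate intended for minimization must not create false minima. The extrapolation formula [14, (5.32)] does not meet this requirement. If $X^Ty\ne0$, its numerator has a finite limit as $\lambda\to0$, while its denominator grows like $\lambda^{-2}$. Its infimum is therefore approached at $\lambda=0$, whatever the data.

We use instead an upper bound that is valid for every $\lambda$. Lanczos bounds for randomized GCV go back to Golub and von Matt [9], and the treatment of outlying eigenvalues below follows Axelsson and Lindskog [1]. The new point is the guarantee for the selected parameter. Let $\mathcal K(v)=\operatorname{span}\{v,Gv,\dots,G^{K-1}v\}$.

### 5.1. Estimation of the numerator.

Let $x$ minimize $\|y-Bx\|$ over $\mathcal K(y)$, and put

$$N_K(\lambda)=\|x\|+\|y-Bx\|/\lambda .$$

Since $\|Q\|\le1/\lambda$, we have

$$\|Qy\|\le N_K\le\|Qy\|+2\|y-Bx\|/\lambda.\tag{5.25}$$

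### 5.2. Estimation of the denominator.

Put

$$\tau_K(\lambda)=\frac n{\|u\|^2}\max_{z\in\mathcal K(u)}(2u^Tz-z^TBz)>0,$$

and note that

$$2u^Tz-z^TBz=u^TQu-\|Q^{1/2}(u-Bz)\|^2.\tag{5.26}$$

### 5.3. Selection of the parameter.

Our estimate is

$$\tilde V_K(\lambda)=\frac{N_K(\lambda)^2}{\tau_K(\lambda)^2},\qquad0<\lambda<\infty.\tag{5.27}$$

The Krylov spaces do not depend on $\lambda$. In exact arithmetic, $K$ Lanczos steps from $y$ and $K$ steps from $u$ cost $\mathcal O(Knd)$ operations. Each value of (5.27) then costs $\mathcal O(K)$ operations on tridiagonal matrices. We denote by $\tilde\lambda$ any point with $\tilde V_K(\tilde\lambda)\le(1+1/n)\inf\tilde V_K$.

**Proposition 5.1.** *We have $\tilde V_K\ge V_u$ on $(0,\infty)$. Suppose that, for a given $\lambda$, a polynomial $P$ of degree at most $K$ satisfies*

$$P(-\lambda)=1,\qquad|P(g_i)|\le\frac1{8n}\cdot\frac\lambda{g_i+\lambda}\quad(1\le i\le n).\tag{5.28}$$

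*Then $\tilde V_K(\lambda)\le(1+1/n)V_u(\lambda)$.*

*Proof.* The first claim follows from (5.25) and (5.26). For the second, put $\omega=1/(8n)$. Since $P(-\lambda)=1$, we have $P(G)v=v-Bz$ for some $z\in\mathcal K(v)$. Thus (5.25) gives $N_K\le(1+2\omega)\|Qy\|$, and the maximum of (5.26) is at least $(1-\omega^2)u^TQu$. Finally, $(1+2\omega)^2/(1-\omega^2)^2\le1+8\omega$. $\square$

**Theorem 5.2.** *In the setting of Theorem 4.6, with probability at least $1-\eta$,*

$$L(\tilde\lambda)\le(1+\eta)L(\lambda_0)+D\sigma^2/n$$

*for every $K$ and every $\lambda_0\in(0,\infty)$ such that $K\ge2\operatorname{Tr}A_{\lambda_0}+\log n+4$ and $L(\lambda_0)\le n\sigma^2/D$.*

*Proof.* At most $2\operatorname{Tr}A_{\lambda_0}$ eigenvalues of $G$ exceed $\lambda_0$. With $j=\lceil\log_3(16n)\rceil\le\log n+4$, take

$$P(t)=\Big(\frac{\lambda_0-2t}{3\lambda_0}\Big)^j\prod_{g_i>\lambda_0}\frac{g_i-t}{g_i+\lambda_0}.$$

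This polynomial vanishes at the eigenvalues above $\lambda_0$ and has modulus at most $1/(16n)$ on $[0,\lambda_0]$. So it satisfies (5.28) at $\lambda_0$. Consequently

$$V_u(\tilde\lambda)\le\tilde V_K(\tilde\lambda)\le(1+1/n)^2V_u(\lambda_0),$$

and Theorem 4.6 applies. $\square$

When the correlations come from a few common factors, a logarithmic number of steps competes with all values of $\lambda$.

**Theorem 5.3.** *Let $\Sigma=\Psi+\Phi$, where $\psi I_d\preceq\Psi\preceq\kappa\psi I_d$ for some $\psi>0$, and $\Phi\succeq0$ has rank at most $q$. Put $s=1+\beta^T\Sigma\beta/\sigma^2$. Assume that $n\ge2d$ or $d\ge2n$, and that*

$$K\ge q+C\sqrt\kappa\,\log(\kappa ns)$$

*with a sufficiently large absolute constant $C$. For every $\eta\in(0,1)$ there is a number $D$, depending only on $\eta$, such that for $n\ge D$ the implication (1.4) holds for $\tilde\lambda$ with probability at least $1-\eta$. If $n\ge2d$, its hypothesis on $L_*$ may be omitted.*

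*Proof.* Let $N=\max\{n,d\}$. We discard events of total probability at most $Ce^{-cn}$. The $\min\{n,d\}$ singular values of $Z$ then lie in $[\sqrt N/4,2\sqrt N]$. The matrix $G\succeq\psi ZZ^T$ has the same kernel as $ZZ^T$, so its nonzero eigenvalues are at least $a=\psi N/16$. At most $q$ of them exceed $b=4\kappa\psi N=64\kappa a$.

Put $\lambda_1=a/(4ns)$. We claim that

$$V_u(\lambda_1)\le(1+1/n)V_u(\lambda)\qquad(0<\lambda\le\lambda_1).\tag{5.29}$$

If $d\ge2n$, then $G\succeq aI_n$, and the ratio of the two values is at most $(1+\lambda_1/a)^2\le1+1/n$. If $n\ge2d$, let $\Pi$ be the orthogonal projection onto $\ker G$. We may assume that $\|\Pi y\|^2=\|\Pi\epsilon\|^2\ge n\sigma^2/4$ and $\|y\|^2\le2ns\sigma^2$. For $\lambda\le\lambda_1$,

$$\|\Pi y\|^2\le\|\lambda Qy\|^2\le\|\Pi y\|^2+(\lambda_1/a)^2\|y\|^2\le(1+1/n)\|\Pi y\|^2 .$$

Since $\lambda u^TQu$ is nondecreasing, (5.29) follows in this case too.

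For $\lambda\ge\lambda_1$, let $P_j$ be the Chebyshev polynomial of degree $j$ for $[a,b]$, and take

$$P(t)=-\frac t\lambda\cdot\frac{P_j(t)}{P_j(-\lambda)}\prod_{g_i>b}\frac{g_i-t}{g_i+\lambda}.$$

It vanishes at $0$ and at the eigenvalues above $b$. On $[a,b]$ its modulus is at most $2(b/\lambda)\exp(-2j\sqrt{a/b})$. As $b/\lambda\le256\kappa ns$, condition (5.28) holds for some $j=\mathcal O(\sqrt\kappa\log(\kappa ns))$.

Proposition 5.1 and (5.29) now give $V_u(\tilde\lambda)\le(1+1/n)^3\min V_u$, and Theorem 4.6 applies. Finally, let $n\ge2d$. Then $\|Zw(0)\|\le\|\epsilon\|$, and we may assume that $\|\epsilon\|^2\le2n\sigma^2$. So $L_*\le L(0)\le32\sigma^2$, and the hypothesis of Theorem 4.6 on $L_*$ holds for large $n$. $\square$

**Remark 5.4.** In [14], the covariates have variances $\sigma_j^2$ and a common correlation $r$. For $0\le r<1$, this is the case $q=1$, $\Psi=(1-r)\operatorname{diag}(\sigma_j^2)$ and $\kappa=\max\sigma_j^2/\min\sigma_j^2$. If $n\ge2d$, $\kappa$ is bounded and $s$ is polynomial in $n$, the two Lanczos runs cost $\mathcal O(nd\log n)$ operations, however close $r$ is to one.

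## 6. Sharpness of the range.

A *rule* is a measurable choice $\check\lambda\in[0,\infty]$ based on $(X,y)$ and on independent randomization. It may use the true values of $\Sigma$ and $\sigma$.

**Theorem 6.1.** *Let $\Sigma=I_d$ and $\sigma=1$. For every $M>1$ there is a number $\delta>0$ such that, for all large $n$, there are dimensions $d_1,d_2<n$ with the following properties.*

(a) *If $d=d_1$, then for every rule there is a vector $\beta$ such that, with probability at least $1/5$,*

$$M/n\le L_*\le1/(\delta n)\qquad\text{and}\qquad L(\check\lambda)\ge(1+\delta)L_* .$$

(b) *If $d=d_2$, then for every rule there is a vector $\beta$ such that, with probability at least $1/5$,*

$$1/10\le L_*\le n/M\qquad\text{and}\qquad L(\check\lambda)\ge L_*+\delta n .$$

*Proof.* Fix $n>d$ and a rule. Let $\beta=\theta b$, where $b\sim\mathcal N(0,I_d)$ is independent of everything else, and let $\theta\to\infty$. Put

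$$S=X^TX,\qquad\xi=\hat\beta_0-\beta=S^{-1}X^T\epsilon,\qquad v=\frac{S^{-1}b}{\|S^{-1}b\|},\qquad\gamma^2=v^TS^{-1}v .$$

We have $L(\lambda)=\|\xi-p(\lambda)\|^2$, where $p(\lambda)=\lambda(S+\lambda I)^{-1}\hat\beta_0$. The norm of $p(\lambda)$ increases continuously from $0$ to $\|\hat\beta_0\|$, which tends to infinity with $\theta$. On any range where $\|p(\lambda)\|$ stays bounded, $\lambda\to0$ and $p(\lambda)=\|p(\lambda)\|v+o(1)$ uniformly. Hence, almost surely,

$$L_*\to L_\infty:=\min_{t\ge0}\|\xi-tv\|^2=\|\xi\|^2-(\xi^Tv)_+^2 .$$

Let $t_\theta=\|p(\check\lambda)\|$. On the event $\xi^Tv>0$ we also have

$$L(\check\lambda)-L_*\ge\min\{(t_\theta-\xi^Tv)^2,\gamma^2\}-o(1).\tag{6.30}$$

Indeed, the uniform approximation applies if $t_\theta\le2\|\xi\|+\gamma$. Otherwise $L(\check\lambda)\ge(\|\xi\|+\gamma)^2\ge L_*+\gamma^2$.

Define $v_\theta$ and $\gamma_\theta$ like $v$ and $\gamma$, with $\hat\beta_0$ in place of $b$. They are functions of the data and converge almost surely to $v$ and $\gamma$. The conditional law of $\xi$ given the data is

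$$\mathcal N\big(\theta^{-2}(S+\theta^{-2}I)^{-1}\hat\beta_0,\ (S+\theta^{-2}I)^{-1}\big),$$

which tends to $\mathcal N(0,S^{-1})$ in total variation. Thus the conditional law of $\xi^Tv_\theta/\gamma_\theta$ tends to $\mathcal N(0,1)$ in total variation, while $t_\theta$ is fixed by the data and the randomization. Therefore

$$\liminf_{\theta\to\infty}\mathbb P\big(\xi^Tv_\theta>0,\ |\xi^Tv_\theta-t_\theta|\ge\gamma_\theta/4\big)\ge\frac12-\frac1{2\sqrt{2\pi}}>0.3 .$$

By (6.30),

$$\liminf_{\theta\to\infty}\mathbb P\big(L(\check\lambda)-L_*\ge\gamma^2/20\big)\ge0.3.\tag{6.31}$$

It remains to estimate $L_\infty$ and $\gamma^2$. Given $(X,b)$, the vector $\xi$ has the law $\mathcal N(0,S^{-1})$. Hence $L_\infty\ge\|\xi-(\xi^Tv)v\|^2$ stochastically dominates $\chi^2_{d-1}/\|S\|$. Also $L_\infty\le\|\xi\|^2$, and $\|\xi\|^2$ has the law of $\chi_d^2/\chi^2_{n-d+1}$. Moreover, $\gamma^2\ge1/\|S\|$, and $\|S\|\le5n$ with probability tending to one as $n\to\infty$.

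For (a), let $d$ be a large constant depending on $M$. With probability at least $0.95$ we then have $M/n<L_\infty<C_M/n$ and $\gamma^2\ge1/(5n)$, where $C_M$ depends only on $M$.

For (b), let $d=n-j$, with $j$ a large constant depending on $M$. Then $1/10<L_\infty<n/M$ with probability at least $0.97$. By the Cauchy–Schwarz inequality,

$$\gamma^2=\frac{b^TS^{-3}b}{b^TS^{-2}b}\ge\frac{b^TS^{-2}b}{b^TS^{-1}b}.$$

By rotation invariance, the last ratio has the law of $(S^{-2})_{11}/(S^{-1})_{11}=(S^{-1})_{11}(1+\|z\|^2)$. Here $z$ is the vector of least squares coefficients of the first column of $X$ on the other columns. We have $1/(S^{-1})_{11}\sim\chi^2_{j+1}$ and $\|z\|^2\sim\chi^2_{d-1}/\chi^2_{j+2}$. So $\gamma^2\ge c_Mn$ with probability at least $0.98$, where $c_M>0$ depends only on $M$.

In each case, (6.31) shows that for a suitable $\delta$ and large $\theta$, the required event has probability greater than $1/5$ when averaged over $\beta$. Some fixed $\beta$ therefore has the stated property. $\square$

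## 7. Conclusions.

For ridge regression with Gaussian covariates and Gaussian errors, the results lead to the following conclusions.

- Correlation among the covariates is no obstacle to GCV. Its global minimizer is asymptotically optimal in the range $\sigma^2/n\ll L_*\ll n\sigma^2$, for every covariance matrix and every dimension, including $d=n$. No rule is optimal on a range that includes either end.
- The spectral index of proximity gives a check that depends on the design alone. The relative error of $nV$ as an estimate of $\sigma^2+L$ is small wherever $\varrho\ll n$, so the index need not be close to one.
- One random vector and two Lanczos runs retain the guarantee. The number of steps needed is at most about twice the degrees of freedom of the competing fit, plus $\log n$. Under the conditions of Remark 5.4 it is $\mathcal O(\log n)$.

The proofs depend on Gaussian rotation invariance, and the step counts refer to exact arithmetic. We have not optimized the exponents in Theorem 4.1 and Proposition 4.2. Under their additional assumptions, [2, 17] give faster rates for estimating $\sigma^2+L$.
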